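\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Limits of sensitivity in auto--associative networks with fast synaptic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how weak a stimulus may be if it is to switch, in polynomial time, a memory that otherwise lasts exponentially long. The network has $N$ neurons and a fixed set of Hebbian patterns, which divide the neurons into $d\ge2$ blocks. All synapses are depressed by fast noise with one common probability, which is a function of the block magnetizations. Under detailed balance, which holds exactly for the effective rate of Torres, Cortes and Marro, the stimulus must be of order one. For a general depression probability it must be at least of order $N^{1-d}$. Our main result is that this exponent is attained. At low temperature, and for noise that reverses the sign of a depressed synapse, we construct an $N$--dependent, non--monotonic depression probability for which a stimulus of order $(\ln N/N)^{d-1}$ switches between a pattern and its antipattern. For any two patterns, and for $M$ stripe patterns, $d=M$ and this probability depends only on the overlaps.
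\end{abstract}

\section*{Introduction and model}

Fast fluctuations of the synapses can make an attractor network more responsive to its input. Torres, Cortes and Marro \cite{TCM} showed this for a presynaptic noise that depresses the synapses with a probability $\zeta(\vec{\mathbf m})$ depending on the overlaps; see also \cite{CTMGK}. They made one simple choice of $\zeta$, and observed that a stimulus of strength $\delta=0.3$ then carries the network from a pattern to its antipattern. Here we determine, up to a logarithmic factor, how much may be gained from a better choice. Sensitivity is trivial for a network that forgets by itself, so we require the unstimulated memory to last for a time exponential in $N$.

The number of states of a Markov chain is known to limit its sensitivity \cite{OC,OH}; see \cite{BL} for recent bounds on the response of first--passage times. The kinetic schemes that saturate the limit in \cite{OH,FH} use individually chosen rates with a large separation of scales. For mean--field birth and death processes one finds a sensitivity of order $N$ \cite{DMV}, as in equilibrium. In the present model all single--neuron rates lie between two positive constants, the couplings are Hebbian, and the noise sets only \textit{one} number in each state. We show that this is enough for a sensitivity of order $N^d$, up to logarithms. The construction borrows the idea of the saturating counter of Hellman and Cover \cite{HC}, and that of nonequilibrium motion against an applied force \cite{ERH}.

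Take neurons $s_i=\pm1$, $i=1,\dots,N$, and $M\ge2$ patterns $\xi^\nu$, no two of them equal or opposite. The synapses are $\overline w_{ij}x_j$ with $\overline w_{ij}=N^{-1}\sum_\nu\xi_i^\nu\xi_j^\nu$. Given the configuration $\mathbf S$, the fast variables $x_j$ are independent, and equal $-\Phi$ with probability $\zeta$ and $1$ otherwise. Under the stimulus $-\delta\xi^1$, neuron $i$ flips at the noise--averaged rate of \cite{TCM},
\begin{equation}
\bar c[\mathbf S\to\mathbf S^i]=\sum_{\mathbf X}P^{\rm st}(\mathbf X|\mathbf S)\exp\Big\{-\frac{s_i}{T}\Big(\sum_{j\ne i}\overline w_{ij}x_js_j-\delta\xi^1_i\Big)\Big\}. \label{rate}
\end{equation}
We use this rate as it stands, without linearization.

After a change of signs, $\xi_i^1=1$ for all $i$. Neurons with the same vector $(\xi_i^1,\dots,\xi_i^M)=\vec\xi_a$ form a \textit{block} $a=1,\dots,d$, and $2\le d\le2^{M-1}$. The blocks have even sizes $N\pi_a$, with the $\pi_a>0$ fixed, and magnetizations $y_a$. The overlaps and the Hebbian fields are
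\[
\vec{\mathbf m}=\sum_a\pi_ay_a\vec\xi_a,\qquad m\equiv m^1=\sum_a\pi_ay_a,\qquad h_a=\vec\xi_a\cdot\vec{\mathbf m}\equiv(Wy)_a .
\]
The matrix $W$ is self--adjoint and nonnegative for $\langle y,y'\rangle=\sum_a\pi_ay_ay'_a$.

A \textit{noise law} is any function $\zeta(y)\in[0,1]$, possibly depending on $N$. If the $\vec\xi_a$ are linearly independent, these are exactly the functions $\zeta(\vec{\mathbf m})$ of \cite{TCM}. This is so for any two patterns, where $d=2$. It is also so for $M\ge3$ stripe patterns, each active on its own stripe, where $d=M$; three such patterns are simulated in \cite{CTMGK}.

We describe a state, or \textit{site}, either by $y$ or by the integers $z_a=N\pi_ay_a/2$. Put
\[
u=[1-(1+\Phi)\zeta]/T,\qquad \epsilon=\delta/T .
\]
Choosing $\zeta$ amounts to choosing a \textit{gain} $u\in[-\Phi/T,1/T]$ at each site. The average in (\ref{rate}) factorizes over $j$, and $\overline w_{ij}=O(1/N)$. Hence $z$ is a Markov chain with generator $NL$, where
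\begin{equation}
Lg(z)=\sum_{a,\pm}\frac{\pi_a}{2}(1\mp y_a)\,e^{\pm uh_a+O(1/N)}\,e^{\mp\epsilon}\,[g(z\pm e_a)-g(z)]. \label{gen}
\end{equation}
The term $O(1/N)$ is continuous in $u$ and independent of $\epsilon$. We write $L_0$ for $L$ at $\epsilon=0$. To leading order, the difference and the sum of the two rates in block $a$ are
\[
b_a(y,u)=\pi_a(\sinh uh_a-y_a\cosh uh_a),\qquad v_a(y,u)=\pi_a(\cosh uh_a-y_a\sinh uh_a),
\]
and the mean--field equation is $\dot y=F(y,u)$ with $F_a=2b_a/\pi_a$.

The letters $c,C$ denote positive constants independent of $N$ and $\delta$. Two elementary facts are used repeatedly. If $Lg\le-\mu<0$ on a set, the mean time to leave it is at most ${\rm osc}(g)/(N\mu)$. If $g$ has bounded increments and $Lg\le-c$ at a site, then $Le^{\theta g}\le-\frac12c\theta e^{\theta g}$ there for all small $\theta>0$.

\section*{Discussion of the main results}

\begin{theorem}
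Fix the blocks, $\Phi>0$ and $0<\eta<1/4$. For every sufficiently small $T>0$ there are constants $C_0,c,C$ with the following property. Put
\[
\delta_N=C_0\,(\ln N/N)^{d-1}.
\]
For all large $N$ there are a noise law with $\zeta(-y)=\zeta(y)$ and a site $z^*$ such that:
\begin{enumerate}
\item[(a)] If $-N^{-1/2}\le\delta\le0$, the network started at $z^*$ keeps $m>1-\eta$ up to time $e^{cN}$, with probability at least $1-e^{-cN}$.
\item[(b)] If $\delta_N\le\delta\le N^{-1/2}$, the network started at $z^*$ reaches $m\le1/2$ within time $C/(\delta\delta_N)$, with probability at least $c$.
\item[(c)] If $\delta_N\le\delta\le N^{-1/2}$, the mean time to reach $-z^*$ is at most $N^C$ from every initial state.
\end{enumerate}
\end{theorem}

Since $\zeta$ is even, the same holds with the signs of $z$ and $\delta$ reversed. The network is therefore a two--way switch. Both of its states last exponentially long, with no stimulus or with the stimulus that selected them. For two patterns the stimulus is as weak as $O(\ln N)$ synapses. For $d\ge3$ it is much weaker than a single synapse of size $1/N$.

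The theorem is to be compared with the following limits. They are simple adaptations of known arguments, in the spirit of \cite{OC,OH} for (i) and of \cite{BP} for (ii).

\begin{proposition}
Let $0<\delta\le1$. Let $\tau$ be the first time that $m\le1/2$, and $\mathcal T_\delta$ its largest mean over initial states.
\begin{enumerate}
\item[(i)] For every noise law, $\mathcal T_0\le \exp(2N^d\delta/T)\,\mathcal T_\delta$.
\item[(ii)] For every noise law, initial state and $t>0$,
\[
-P_\delta(\tau\le t)\,\ln P_0(\tau\le t)\le CNt\delta^2+\ln2 .
\]
\item[(iii)] Take any spin--flip rates that lie between two positive constants and obey detailed balance, and let the stimulus multiply them by $e^{\epsilon s_i}$. Then $\mathcal T_0\le CN\exp[(2N+1)\delta/T]\,\mathcal T_\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) There are at most $N^d$ sites. By Cramer's rule and the all--minors matrix tree theorem \cite{Ch}, a mean hitting time of an $n$--state chain is a ratio of two polynomials in the rates, with nonnegative coefficients and degree at most $n$. The stimulus multiplies each rate by $e^{\pm\epsilon}$.

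(ii) The relative entropy of the stimulated path law with respect to the unstimulated one is at most $CNt\epsilon^2$ up to time $t$. It can only decrease when the path is replaced by the indicator of $\{\tau\le t\}$.

(iii) If $\mu$ is the reversible probability, then $\mu e^{-\epsilon Nm}$ is reversible under the stimulus. Let $\nu_\delta$ be the lowest Dirichlet eigenvalue on $\{m>1/2\}$. Rayleigh's principle gives $\nu_\delta\le e^{(2N+1)\epsilon}\nu_0$, and a quasi--stationary initial law gives $\mathcal T_\delta\ge1/\nu_\delta$. Finally, $P_0(\tau>t)\le(\min\mu)^{-1/2}e^{-\nu_0t}$ and $\min\mu\ge e^{-CN}$, so that $\mathcal T_0\le CN/\nu_0$.
\end{proof}

By (i), exponential retention together with polynomial switching requires $\delta\ge cN^{1-d}$. Thus $\delta_N$ is optimal up to the factor $(\ln N)^{d-1}$. By (ii), the time in (b) is optimal up to a constant at $\delta=\delta_N$. By (iii), an equilibrium network needs $\delta\ge c$.

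The last case includes the effective rate studied in \cite{TCM}. There $\zeta=Q/(1+M/N)$ with $Q=|\vec{\mathbf m}|^2$, and the linearized rate is $\exp(-s_ih_i^{\rm eff}/T)$, where
\[
h_i^{\rm eff}=\Big\{1-\frac{1+\Phi}2\big[\zeta(\mathbf S)+\zeta(\mathbf S^i)\big]\Big\}\sum_{j\ne i}\overline w_{ij}s_j .
\]
Since $Q(\mathbf S^i)-Q(\mathbf S)=-4N^{-1}s_i\sum_{j\ne i}\overline w_{ij}s_j$, one has exactly
\[
2s_ih_i^{\rm eff}=E(\mathbf S^i)-E(\mathbf S),\qquad E=-\frac N2Q+\frac{N(1+\Phi)}{4(1+M/N)}Q^2 .
\]
An effective Hamiltonian was suggested in \cite{CTMGK} for $N\to\infty$; this one gives detailed balance at every $N$.

We turn to the proof of the theorem. The noise will confine the state to a thin tube that winds through the basin of the memory and has length about $N^d$. The motion along the tube is almost unbiased, and the stimulus pushes it forward whichever way the tube turns. A state that falls off the tube slides back towards the memory.

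\paragraph{What a single gain can do.}
Choose $y^*\in(0,1)^d$ with $m(y^*)>1-\eta/2$ such that, after relabelling the blocks,
\begin{equation}
0<|h_1|<\dots<|h_d|,\qquad h_2\,{\rm artanh}\,y_1\ne h_1\,{\rm artanh}\,y_2\qquad\text{at }y^*. \label{generic}
\end{equation}
We also require $y^*$ to have a nonzero component in the eigenspace of the smallest positive eigenvalue of $W$. Since $\vec\xi_a\ne\pm\vec\xi_b$ for $a\neq b$, these conditions exclude only the zeros of finitely many nonzero analytic functions. If $d=2$, then $M=2$ and $W={\rm diag}(2\pi_1,2\pi_2)$. In that case we take $y^*$ so near $(1,1)$ that $\pi_1\le\pi_2$.

Let $\mathcal C$ be the open convex cone on which all $h_a$ and $h_a\pm h_b$, $a\ne b$, have the same signs as at $y^*$. Let $z^*$ be a site nearest to $y^*$.

\begin{lemma}\label{gain}
(i) Fix a compact subset of $\mathcal C\cap(-1,1)^d$. For every $y$ in it and every unit vector $n$, some $u$ in a fixed bounded interval gives $n\cdot b(y,u)\le-1$.

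(ii) At $y=y^*$ there are gains $u_1,\dots,u_d$, weights $\lambda_j>0$, and a unit vector $p$ as close to $-e_1$ as we wish, such that
\begin{enumerate}
\item[(A)] $\sum_j\lambda_jb(u_j)=0$, and the $b(u_j)$ span $p^\perp$;
\item[(B)] $p\cdot\partial_ub(u_j)\ne0$ for every $j$;
\item[(C)] $\sum_j\lambda_j\,p\cdot v(u_j)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $|u|\to\infty$, $b_a$ has the sign of $uh_a$, $|b_a|\sim v_a\asymp e^{|uh_a|}$, and $\partial_ub_a/b_a\to|h_a|\,{\rm sgn}\,u$. The last nonzero coordinate of $n$ therefore dominates $n\cdot b$, which tends to $-\infty$ for one sign of $u$. Compactness gives (i).

For (ii) we use induction on $k$, truncating all vectors to their first $k$ coordinates and normalizing by $p_1=-1$. We obtain (A)--(C) with $k$ gains, together with $p_k\ne0$ and, if $k<d$,
\[
S_k\equiv\sum_{j\le k}\lambda_jb_{k+1}(u_j)\ne0 .
\]
For $k=1$ take $u_1={\rm artanh}(y_1)/h_1$ and $\lambda_1=1$. Then $b_1(u_1)=0$, $\partial_ub_1=h_1v_1$ and $v_1>0$, while $S_1\ne0$ by (\ref{generic}).

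Now work with $k+1$ coordinates. Let $|u|\to\infty$ with the sign that makes $S_kb_{k+1}(u)<0$. Then $\hat b=b(u)/|b_{k+1}(u)|$ tends to $-{\rm sgn}(S_k)e_{k+1}$. At this limit the equation
\[
\sum_{j\le k}\lambda_jb(u_j)+\mu\hat b=0
\]
is solved by the old $\lambda_j,u_j$ and $\mu=|S_k|$. Its derivative in these unknowns is onto $\mathbb R^{k+1}$, by (A) and (B). The implicit function theorem gives solutions for large $|u|$ that converge to the old values. Put $u_{k+1}=u$ and $\lambda_{k+1}=\mu/|b_{k+1}(u)|$.

The vectors $b(u_1),\dots,b(u_k),\hat b$ are dependent, and their limits span $(p,0)^\perp$. They therefore span a hyperplane whose normal $\tilde p$ tends to $(p,0)$. This gives (A), and (B) persists for $j\le k$. From $\tilde p\cdot b(u)=0$ we get $\tilde p_{k+1}b_{k+1}(u)\sim-p_kb_k(u)$. Hence $\tilde p_{k+1}\ne0$ and
\[
\tilde p\cdot\partial_ub(u)\sim{\rm sgn}(u)\,(|h_k|-|h_{k+1}|)\,p_kb_k(u)\ne0 .
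\]
The new term in (C) is $O(|b_k(u)/b_{k+1}(u)|)$ and tends to zero. If $k+1<d$, the new term in $S_{k+1}$ diverges while the others stay bounded. This completes the induction, and each step changes $p$ as little as we wish.
\end{proof}

Take $p$ close to $-e_1$, and a narrow open convex cone $\mathcal V$ of $z$--directions around $p$. We may assume that the closure of $\mathcal V$ excludes the direction from $y^*$ to the origin, and that $m$ decreases strictly along $\mathcal V$. For $d=2$ we may also assume that $y_1/y_2$ decreases on moving from $y^*$ along $\mathcal V$.

Write $b^j=b(y^*,u_j)$ and $v^j=v(y^*,u_j)$. By (A) there is $c_0>0$ such that
\begin{equation}
\min_jn\cdot b^j\le-c_0|n|\qquad\text{for all }n\perp p. \label{span}
\end{equation}
Put $\chi=-\sum_j\lambda_jp\cdot v^j/\sum_j\lambda_j$, which is positive by (C). The relation in (A) is the only one among the $b^j$, so some vector $q$ solves $q\cdot b^j-p\cdot v^j=\chi$ for all $j$.

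Choose short closed intervals $I_j$ around the $u_j$. Then choose a small closed ball $\mathcal U\subset\mathcal C\cap(0,1)^d\cap\{m>1/2\}$ around $y^*$, and a small $\sigma\in(0,1/4)$. By (B) and continuity we can arrange the following whenever $y\in\mathcal U$ and $|p'-p|\le2\sigma$. The function $p'\cdot b(y,\cdot)$ has strictly opposite signs at the ends of $I_j$, and
\begin{equation}
|b(y,u)-b^j|\le c_0/2,\qquad q\cdot b(y,u)-p'\cdot v(y,u)\ge\chi/2\qquad(u\in I_j). \label{near}
\end{equation}

\paragraph{The basin, its entrance and its outlet.}
Let $P$ be the $\langle\cdot,\cdot\rangle$--orthogonal projection on the range of $W$, and put $\hat y=Py^*\in\mathcal C$. Let $\Sigma$ be the closure of the union of the rays from the origin through the curve $\{e^{tW}\hat y:t\le0\}$ and through the segment $[\hat y,y^*]$. Choose a point $y^e\notin\pm\Sigma$ in the interior of $\mathcal U$, displaced from $y^*$ along a direction in $\mathcal V$. For $d\ge3$ this is possible because $\Sigma$ has measure zero. For $d=2$ it is possible because $\Sigma$ lies in the positive quadrant and has $y_1/y_2\ge y_1^*/y_2^*$. Put $m_e=m(y^e)$, so that $1/2<m_e<m(y^*)$.

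Fix $u_\star$ so large that $A=2(u_\star W-1)$ is positive on the range of $W$, with least eigenvalue $\omega$ there. Write $F(y,u_\star)=Ay+F_3(y)$, where $F_3=O(|y|^3)$. For small $r>0$ and $t\le0$, consider
\[
\gamma(t)=re^{tA}\hat y-\int_t^0e^{(t-t')A}PF_3(\gamma(t'))\,dt'+\int_{-\infty}^te^{-2(t-t')}(1-P)F_3(\gamma(t'))\,dt' .
\]
The right side is a contraction on a ball of radius $Cr$ for the norm $\sup_te^{-\omega t}|\gamma(t)|$. Its fixed point solves $\dot\gamma=F(\gamma,u_\star)$, and
\begin{equation}
|\gamma(t)-re^{tA}\hat y|\le Cr^3e^{\omega t},\qquad |e^{tA}\hat y|\asymp e^{\omega t}. \label{traj}
\end{equation}
The second estimate uses the eigenspace condition on $y^*$. For small $r$, the segment $[\gamma(0),y^*]$ lies in $\mathcal C\cap(-1,1)^d$ and leaves $y^*$ in a direction outside the closure of $\mathcal V$. Moreover, the rays through this segment and through $\gamma$ are as close to $\Sigma$ as we wish. Fix such an $r$.

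Take the Minkowski functional, centred at $y^*$, of a thin smooth convex neighbourhood of that segment. By a partition of unity in the direction variable, increase it to a multiple of $p\cdot z$ on $\mathcal V$, leaving it unchanged outside a slightly wider cone. Normalize it and move its centre to $z^*$. The result is a function $H(z)$, homogeneous of degree one about $z^*$ and smooth and positive elsewhere, with $|\nabla H|\asymp1$ and
\[
H(z)=p\cdot(z-z^*)\quad\text{on }z^*+\mathcal V .
\]
For a constant $\alpha_0$, the \textit{basin} $D=\{H\le\alpha_0N\}$ contains a fixed neighbourhood of $\gamma(0)$ and lies in a fixed compact subset of $\mathcal C\cap(-1,1)^d$. By construction,
\begin{equation}
\text{the ray through $y^e$ makes an angle at least $c$ with $\pm(D\cup\gamma)$.} \label{angle}
\end{equation}

The \textit{entrance} is $\mathcal K=\{y:{\rm dist}(y,\gamma)\le N^{-1/2}\}$. It misses $\pm\mathcal U$, since $r$ is small. It also misses $-D$, because $\langle Wy^*,Wy\rangle$ is positive on $\gamma$ by (\ref{traj}), and at most $-c$ on $-D$.

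\paragraph{The tube and the noise law.}
Lengths and gradients now refer to $z$. Fix small constants $\alpha'\ll\alpha$ and put $H_1=(\alpha+\alpha'/2)N$. Then $\{H\le2H_1\}$ lies inside $D\cap\mathcal U\cap\{m>\max(m_e,1-\eta)\}$. Let $R=(20d/\theta)\ln N$, where $\theta$ is a small constant fixed below. We draw a curve $\Gamma$ in three parts.
\begin{enumerate}
\item It runs from $z^*$ to $z^*+\alpha Np$.
\item It fills a cube inside $z^*+\mathcal V$, of side about $\alpha'N$, along a grid of spacing $C_1R$. Each grid layer perpendicular to $p$ is covered by the same self--avoiding path through all its vertices, run alternately forwards and backwards. Consecutive layers are joined by one step along $p$.
\item From the top layer it continues as a half--line through $y^e$. For small $\alpha$, the direction of this half--line is in $\mathcal V$.
\end{enumerate}
Round the corners smoothly on the scale $R$, treating all right angles alike. For a large constant $C_1$, the curvature vector has $|\mathbf k|\le1/(4R)$ and derivative $O(R^{-2})$, and points within $2R$ of $\Gamma$ have a unique nearest point on it. The unit tangent satisfies $p\cdot\mathbf t\ge0$.

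Let $\rho(z)$ be the distance to $\Gamma$, and $\ell(z)$ the arc length of the nearest point. The \textit{tube} is
\[
\Theta=\{\rho\le R,\ m\ge m_e\}\subset\mathcal U .
\]
It can be left through the \textit{outlet} $m<m_e$, or otherwise through the \textit{side} $\rho>R$. Its \textit{cap} is the half--ball where $p\cdot(z-z^*)<0$. In that half--space we redefine $\ell=p\cdot(z-z^*)$. The key function is
\begin{equation}
f(z)=p\cdot(z-z^*)+\sigma\ell(z). \label{f}
\end{equation}
For $\rho\le2R$ one has $\nabla\ell=\mathbf t/[1-\mathbf k\cdot(z-\Gamma(\ell))]$, so that
\[
|\nabla f-p|\le2\sigma,\qquad\nabla f\cdot p\ge1,\qquad\nabla f\cdot\mathbf t\ge2\sigma/3,\qquad\nabla^2f=O(1/R).
\]
Thus $f$ increases all along the tube, although its gradient always points nearly along $p$.

Let $J\asymp(N/R)^{d-1}$ be the arc length of one layer and its joining step, divided by the spacing $C_1R$. Put $\hat H=(H-\alpha N)_+$. All layers have the same length and $N=O(JR)$, so $f=\sigma J[\hat H+O(R)]$ below the top layer. For a small constant $\theta'$, chosen after $\theta$, put
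\[
\kappa=\theta'/(\sigma J)\asymp(\ln N/N)^{d-1}.
\]
Then $|f|\le CN/\kappa$ on $\Theta$, and
\begin{equation}
|\kappa f-\theta'\hat H|\le\theta R/10\qquad\text{where }\rho\le2R,\ H\le H_1+C. \label{match}
\end{equation}

We can now specify the gain. Let $\Lambda$ be a large constant fixed below.
\begin{itemize}
\item On $\Theta$ outside the cap, write $\nabla\rho=\mu\nabla f+n$ with $n\perp p$. Take the $j$ that minimizes $n\cdot b^j$, or any $j$ if $\rho=0$. Choose $u\in I_j$ such that, exactly,
\begin{equation}
L_0f=-\Lambda\kappa. \label{tune}
\end{equation}
This is possible by the intermediate value theorem, since $L_0f=\nabla f\cdot b+o(1)$.
\item On the cap, take $\nabla\rho\cdot b\le-1$. On $D\setminus\Theta$, take $\nabla H\cdot b\le-|\nabla H|$. Both are possible by Lemma~\ref{gain}(i).
\item On $-(D\cup\Theta)$, which lies in $-\mathcal C$, put $u(z)=u(-z)$.
\item On the remaining sites of $\pm\mathcal K$, put $u=u_\star$. All other sites are called \textit{free} and have $u=0$.
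\end{itemize}
These gains are bounded independently of $N$ and $T$. Since $\Phi>0$, they define an even noise law once $T$ is small.

\begin{lemma}\label{drift}
Let $|\delta|\le N^{-1/2}$ and $f_\epsilon=f+\epsilon\,q\cdot(z-z^*)$. For large $N$,
\begin{align}
LH&\le-c&&\text{on }D\setminus\Theta,\label{LH}\\
L\rho&\le-c+C\,\mathbf 1\{\rho\le R_0\}&&\text{on }\Theta,\label{Lrho}\\
Lf_\epsilon&=-\Lambda\kappa+\epsilon\chi(z),\quad\chi(z)\ge\chi/3&&\text{on $\Theta$ outside the cap}.\label{Lf}
\end{align}
The constants $c$, $C$ and $R_0\ge\sqrt d$ do not depend on $\theta,\theta',\Lambda$.
\end{lemma}

\begin{proof}
On $D\setminus\Theta$ we have $\nabla^2H=O(1/R)$, which gives (\ref{LH}). Next, $L\rho=\nabla\rho\cdot b+O(1/\rho)+o(1)$, which gives (\ref{Lrho}) on the cap.

Outside the cap, $\nabla f\cdot p\ge1$ implies $|\mu|\le1$, and $\nabla\rho\cdot\mathbf t=0$ implies $|\mu|\le3|n|/(2\sigma)$. Since $1\le2|\mu|+|n|$, we get $|n|\ge\sigma/4$. By (\ref{tune}), $\nabla f\cdot b=o(1)$. By (\ref{span}) and (\ref{near}), $n\cdot b\le-c_0|n|/2$. Hence $\nabla\rho\cdot b\le-c_0\sigma/8+o(1)$, and (\ref{Lrho}) follows.

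Finally, expanding (\ref{gen}) in $\epsilon$ gives $Lf_\epsilon=L_0f+\epsilon[q\cdot b-\nabla f\cdot v+o(1)]$. Now use (\ref{near}).
\end{proof}

By (\ref{Lrho}), we may fix $\theta$ so that $\phi=e^{\theta(\rho-R)}$ satisfies
\begin{equation}
L\phi\le-c_1\phi+CN^{-20d}\qquad\text{on }\Theta, \label{Lphi}
\end{equation}
with $c_1>0$. Start in $\Theta$ with $\rho\le R_0$, and stop at a time $\tau'$ no later than the exit from $\Theta$. Since $\phi>1$ beyond the side,
\begin{equation}
P(\text{side exit at }\tau')\le CN^{-20d}(1+N\,\mathbb E\tau'). \label{side}
\end{equation}

\paragraph{Retention: proof of (a).}
Let $\epsilon\le0$, and put
\[
G_0=e^{\kappa f_\epsilon},\qquad G_1=e^{\theta'\hat H+\theta R/4}.
\]
By (\ref{Lf}), $LG_0\le(-\Lambda+C)\kappa^2G_0$ on $\Theta$ outside the cap. Fix $\Lambda$ so that this is at most $-\kappa^2G_0$. In the region of (\ref{match}),
\[
e^{\theta R/8}\le G_1/G_0\le e^{3\theta R/8}.
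\]
On $\{H\le H_1+C\}$ define $G=G_0+\phi(G_1-G_0)$ if $\rho\le R$, and $G=G_1$ otherwise. Where $\rho\le2R$, $G$ is the smaller of these two expressions. We may therefore bound $LG$ at a site by applying $L$ to the expression that is valid at that site.

Suppose $\alpha N+C<H\le H_1$. Outside the tube, $LG\le LG_1\le0$ by (\ref{LH}), for small $\theta'$. Inside the tube, $L(\phi G_1)\le G_1(L\phi+C\theta'\phi)$ and $-L(\phi G_0)\le C\phi G_0$. With (\ref{Lphi}), this gives
\[
LG\le-\kappa^2G_0+\big[-c_1+C\theta'+o(1)\big]\phi G_1+CN^{-20d}G_1\le0 .
\]
Here $\theta'$ is small, and $N^{-20d}G_1\le N^{-12d}G_0=o(\kappa^2G_0)$.

Where $H\le\alpha N+C$ we simply have $LG\le N^C$. Also $G(z^*)\le N^C$, while $G\ge N^{-C}e^{\theta'\alpha'N/2}$ when $H$ first exceeds $H_1$. By Dynkin's formula, this happens before time $t$ with probability at most $N^C(1+t)e^{-\theta'\alpha'N/2}$. This proves (a).\qed

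\paragraph{Escape: proof of (b).}
Choose $C_0$ so that $\delta\ge\delta_N$ implies $\epsilon\ge6\Lambda\kappa/\chi$. Let $g=(f_\epsilon-1)_+$, which vanishes on the cap. Then $Lg\ge0$ on $\Theta$, and (\ref{Lf}) gives $Lg\ge\chi\epsilon/6$ wherever $f_\epsilon>1$. Before leaving $\Theta$, the chain therefore spends a mean time at most $C/(\kappa\epsilon)$ at sites with $f_\epsilon>1$.

The sites with $\rho\le R_0$ and $f_\epsilon\le1$ are at bounded distance from $z^*$, and hence from a site with $f_\epsilon>1$. Mean occupation times of neighbouring sites of $\Theta$ are comparable, because the rates are. So the same bound holds for the time spent in $\{\rho\le R_0\}$. By (\ref{Lrho}), the whole mean exit time is at most $C/(\kappa\epsilon)$. By (\ref{side}), a chain started with $\rho\le R_0$ leaves through the outlet with probability $1-o(1)$.

At that moment $y=y^e+o(1)$. By (\ref{angle}), all sites with $1/2<m<m_e$ in a fixed small neighbourhood of the ray through $y^e$ are free. Stop the chain when it leaves this set. On the set, $L(Nm)=-2m+o(1)\le-1/2$, so $e^{c'Nm}$ is a supermartingale for some $c'>0$. A return to $m\ge m_e$ raises $Nm$ by at least $2$, and so has probability at most $e^{-2c'}$.

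By the inequalities of Doob and Gronwall, with probability $1-o(1)$ the chain stays within $o(1)$ of $e^{-2t}y^e$ until it is stopped or $t=1$. With probability at least $c$ it thus reaches $m\le1/2$ within unit time, at a point $y'$ within $o(1)$ of the ray. This last stage is valid for either sign of $\delta$. Markov's inequality for the time spent in $\Theta$ completes the proof.\qed

\paragraph{Switching: proof of (c).}
Write $\mathcal A\leadsto\mathcal B$ if, from every site of $\mathcal A$, the chain hits $\mathcal B$ within time $N^C$ with probability at least $N^{-C}$. This relation is transitive, and it suffices to show that every site $\leadsto-z^*$. By Markov's inequality, a polynomial bound on the mean duration of a stage is enough. We need a barrier estimate of a kind familiar from parabolic equations.

\begin{lemma}\label{follow}
Let $\psi$ be a smooth path in a fixed compact subset of $(-1,1)^d$, of duration $t_1\le C\ln N$. Suppose that $|F(y,u(y))-\dot\psi(t)|\le CN^{-1/2}$ whenever $|y-\psi(t)|\le N^{-1/2}$. Then, for $|\delta|\le N^{-1/2}$,
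\[
\{|y-\psi(0)|\le N^{-1/2}\}\leadsto\{|y-\psi(t_1)|\le N^{-1/2}\}.
\]
\end{lemma}

\begin{proof}
Put $g=1-N|y-\psi(t)|^2$ and $\mathcal L=\partial_t+NL$. Where $g\ge0$ we have $|\mathcal Lg|\le C$, and a jump $\Delta$ of $g$ obeys $(g+\Delta)_+^2\ge g^2+2g\Delta+\Delta_+^2$. Where $0\le g\le3/4$, some jump of rate at least $cN$ has $\Delta\ge cN^{-1/2}$. Thus, for $g\ge0$,
\[
\mathcal Lg_+^2\ge-Cg+c\,\mathbf 1\{g\le3/4\}\ge-C'g^2 .
\]
For $g<0$, $\mathcal Lg_+^2\ge0$. It follows that $\mathbb Eg_+^2(t_1)\ge e^{-C't_1}g(0)^2$. If necessary, one preliminary jump, which has probability at least $c$, ensures that $g(0)\ge cN^{-1/2}$.
\end{proof}

Let $\mathcal O=\{|y|\le C_2N^{-1/2}\}$ with $C_2$ large. On $\mathcal O$ one has $F=O(N^{-1/2})$ whatever the gain. We go through the regions in turn.

\textit{Free sites.} At free sites outside $\mathcal O$,
\[
NL|y|^2\le-4|y|^2+C|y|N^{-1/2}+C/N\le-1/N .
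\]
So $\mathcal O$ or a site that is not free is reached in mean time $O(N)$.

\textit{The entrances.} A site of $\mathcal K\setminus\mathcal O$ is within $N^{-1/2}$ of some $\gamma(t)$ with $|t|\le C\ln N$, by (\ref{traj}). Until it hits $D$, the chain agrees with one that has $u=u_\star$ on all of $\mathcal K$. Lemma~\ref{follow}, applied to that chain along $\gamma$, gives $\mathcal K\setminus\mathcal O\leadsto D$. Likewise $(-\mathcal K)\setminus\mathcal O\leadsto-D$. From $\mathcal O$, first follow a straight path of unit duration to a point of $-\gamma$ of norm $N^{-1/2}$, and then follow $-\gamma$. This gives $\mathcal O\leadsto-D$.

\textit{The basins.} From $D\setminus\Theta$, one jump lowers $H$ by at least $c$ with probability at least $c$. By (\ref{LH}) and the supermartingale $e^{c'H}$, the chain then hits $\Theta$ without leaving $D$, again with probability at least $c$. This stage takes mean time $O(1)$. The argument holds for either sign of $\delta$, so $\pm D\leadsto\pm(\Theta\cap D)$.

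\textit{The tube $\Theta$.} Any prescribed sequence of $O(R)$ jumps in $\Theta$ has probability at least $N^{-C}$. Stepping towards the nearest point of $\Gamma$ therefore leads to $\rho\le R_0$ or to the outlet. The proof of (b) then leads to a point $y'$ as above. By (\ref{angle}), every site within $N^{-1/2}$ of the path $e^{-2t}y'$, $0\le t\le\frac14\ln N$, is free or belongs to $\mathcal O$. Lemma~\ref{follow} shows that the outlet $\leadsto\mathcal O$, for either sign of $\delta$. In particular $\Theta\leadsto\mathcal O$.

\textit{The tube $-\Theta$.} By symmetry we may consider $\Theta$ with $\delta<0$. As before, first move to $\rho\le R_0$ or to the outlet. In the former case, stop on reaching the cap or leaving $\Theta$. By (\ref{Lf}), $Lf_\epsilon\le-\Lambda\kappa$, so this takes mean time at most $C/\kappa^2$. By (\ref{side}), a side exit has probability at most $N^{-10d}$. From the cap, $O(R)$ prescribed jumps lead to $z^*$. Undoing the symmetry, $-\Theta\leadsto\{-z^*\}\cup\mathcal O$.

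Suppose that in this last argument the initial site is in $\Theta\cap D$. It is then at distance at least $cN$ from the outlet. Since $f$ grows along $\Gamma$ at rate at least $\sigma$, and $|f_\epsilon-f|\le C\sqrt N$, the stopped stage starts with $f_\epsilon$ at least $cN$ below its values at the outlet. Now $f_\epsilon+C\sqrt N$ is a nonnegative supermartingale bounded by $CN/\kappa$. So the outlet has probability at most $1-c\kappa$, and the cap has probability at least $c\kappa-N^{-10d}$. Therefore $-(\Theta\cap D)\leadsto-z^*$.

We have shown that $\mathcal O\leadsto-D\leadsto-z^*$, and that every site leads to $\mathcal O\cup(-D)$. This proves (c).\qed

\bigskip

In summary, for $\Phi>0$ and low temperature, the weakest stimulus compatible with exponential retention and polynomial switching lies between $cN^{1-d}$ and $C(\ln N/N)^{d-1}$, once the noise law is optimized. Under detailed balance it is at least of order one. The nonequilibrium condition stressed in \cite{TCM} can thus gain a factor of about $N^{d-1}$, although the particular effective rate used there is in equilibrium. Our noise law is finely tuned, varies on very short scales, and does not increase monotonically with the overlaps. It marks the limit of the model and is not proposed as a description of real synapses. We have not removed the logarithmic gap. When the vectors $\vec\xi_a$ are dependent, as for three or more random patterns, the construction uses all the block magnetizations, and the best exponent for laws that depend only on the overlaps remains open.

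\end{document}
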